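\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\smax}{smax}

\title{Sharp Complexity of Residual Oscillation Control for Symmetric Deterministic Methods on Convex-Concave Bilinear Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many oracle calls it costs to suppress oscillations of the KKT residual in convex-concave bilinear saddle point problems. The two convex functions have $L$-Lipschitz gradients, the coupling matrix is known, and a saddle point lies within distance $R$. For a target residual $\eps$, put $D=LR/\eps$. We consider the worst case over all dimensions, for deterministic methods that treat the two players symmetrically. If no evaluated residual may exceed $M$ times the best earlier one, the optimal number of calls has order
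\[
\sqrt D+\min\Bigl\{D^2,\ \frac{D}{\sqrt{M^2-1}}\Bigr\}.
\]
A monotone residual therefore costs the fourth power of the unrestricted complexity. If instead at most $m$ calls may exceed the best earlier residual, the optimal order is $D^2/(m+1)^2$ until $m$ reaches order $\sqrt D$, where it drops from $D$ to $\sqrt D$. The upper bounds use gradients and linear solves and are independent of the coupling. The lower bounds allow derivatives of every order. Symmetry is not needed for $M\ge\sqrt2$, for the drop at $m\asymp\sqrt D$, or on the larger class of gradient-plus-skew equations. We also obtain the sharp dependence on $M$ for all deterministic methods on firmly nonexpansive maps.
\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Problem Statement}

Inertia makes optimization methods faster, and it also makes their errors rise and fall repeatedly. Much work has gone into keeping the first effect while removing the second. Alvarez et al.\ \cite{AABR} introduced the Hessian-damped system
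\[
\ddot x+\alpha\dot x+\gamma\nabla^2f(x)\dot x+\nabla f(x)=0,
\]
and Attouch et al.\ \cite{APR} combined this damping with the vanishing friction $\alpha/t$. In discrete time, monotone safeguards \cite{BT} and adaptive restarts \cite{OC} react to an increase after it has been observed.

We study the bilinear saddle point problem
\begin{equation}\label{SP}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\ \mathcal L(x,y)=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
where $f$ and $g$ are smooth and convex. Set $z=(x,y)$, $F(z)=f(x)+g(y)$ and $Sz=(K^*y,-Kx)$. The saddle points solve the \emph{gradient-plus-skew equation}
\begin{equation}\label{GS}
Az:=\nabla F(z)+Sz=0,
\end{equation}
and $r(z):=\|Az\|$ is the KKT residual. We also consider \eqref{GS} with general $F$ and $S$. In both cases we assume
\begin{equation}\label{H}
\begin{cases}
F:\R^d\to\R\text{ is convex and }\nabla F\text{ is $L$-Lipschitz},\\
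S\text{ is linear and }S^*=-S,\\
A\text{ has a zero $z^*$ within distance $R$ of the initial point }z_0.
\end{cases}\tag{$\mathbf H$}
\end{equation}
The goal is a point with $r\le\eps$, and we write $D=LR/\eps\ge1$.

He et al.\ \cite{HHF} analyzed inertial primal-dual dynamics with extrapolation for \eqref{SP}. Zhang and Zhang \cite{ZZ} added Hessian-driven damping and Tikhonov regularization:
\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\alpha(t)\dot x+\bigl(\beta(t)+\gamma(t)\frac{\mathrm d}{\mathrm dt}\bigr)\nabla_x\mathcal L_t(x,y+\theta t\dot y)=0,\\[2pt]
\ddot y+\alpha(t)\dot y-\bigl(\beta(t)+\gamma(t)\frac{\mathrm d}{\mathrm dt}\bigr)\nabla_y\mathcal L_t(x+\theta t\dot x,y)=0.
\end{cases}
\end{equation}
Here $\mathcal L_t$ is the regularized Lagrangian. Under conditions on the coefficients, they obtained the rate $\mathcal O(1/(t^2\beta(t)))$ for the primal-dual gap and weighted integral bounds on the gradients. They identified the combination of fast convergence with oscillation suppression as an open issue. Wang and Peypouquet \cite{WP} studied a related Hessian-damped system.

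Estimates of this kind do not say how far the two aims are compatible. A rate in $t$ can be changed by rescaling time, and an integral bound does not limit the rise of the residual above its best value. We therefore measure speed by the number of evaluations of $f$ and $g$. We measure oscillation by the height and the number of rises of the residual at \emph{all} evaluated points. Counting all points matters, since any method can report its best point and discard the others.

Several rates are known when oscillation is not a parameter. Forward-backward steps have a nonincreasing residual and need $\mathcal O(D^2)$ calls; see \cite{DY} and Lemma \ref{lemFB}. Golowich et al.\ \cite{GPDO} proved a corresponding lower bound for stationary linear iterations with a black-box operator. Halpern's anchored iteration \cite{Hal} needs $\mathcal O(D)$ calls for the fixed-point residual \cite{Lie,SS}, and Park and Ryu \cite{PR} showed that this is optimal for nonexpansive maps. For minimization, gradient descent needs $\mathcal O(D)$ calls \cite{Nes}, and the optimal order is $\sqrt D$ \cite{LOZ,Nem}. We ask what the best complexity is for a prescribed amount of oscillation.

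\subsection{Main Contributions}

A query is a \emph{rebound} if its residual exceeds the best earlier residual. A method has \emph{overshoot at most $M$} if the ratio of these two numbers never exceeds $M$. It is \emph{symmetric} if exchanging the players exchanges the two components of every query. All results concern deterministic methods and the worst case over all dimensions. Linear algebra with $S$ is not charged.

\begin{itemize}
\item[(i)] For every $M\ge1$, the optimal cost with overshoot at most $M$ has order $\sqrt D+\min\{D^2,D/\sqrt{M^2-1}\}$. This holds for all methods on \eqref{GS} and for symmetric methods on \eqref{SP}. When $M\ge\sqrt2$, it holds for all methods on \eqref{SP}.
\item[(ii)] For all methods on \eqref{GS} and for symmetric methods on \eqref{SP}, the optimal cost with at most $m$ rebounds has order $D^2/(m+1)^2$ if $m+1\le c\sqrt D$, and order $\sqrt D$ if $m\ge C\sqrt D$. Here $c$ and $C$ are absolute constants.
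\item[(iii)] On \eqref{SP}, every method of cost $\mathcal O(\sqrt D)$, symmetric or not, has worst-case overshoot $\Omega(\sqrt D)$ and $\Omega(\sqrt D)$ rebounds as $D\to\infty$. Access to Hessians does not change this.
\item[(iv)] For firmly nonexpansive maps, with $D=R/\eps$, the optimal cost among all methods with overshoot at most $M$ has order $D+\min\{D^2,D/\sqrt{M^2-1}\}$.
\end{itemize}

The unrestricted order $\sqrt D$ comes from known techniques \cite{AZ,CLO,LOZ,Nem}. The contribution is the sharp dependence on $M$ and $m$. For nonsymmetric methods on \eqref{SP}, such as alternating methods, we do not determine the optimal order as $M\to1$ or for $m\ll\sqrt D$. There we prove only the lower bound $\Omega(D)$.

\subsection{Paper Organization}

Section \ref{sec2} defines the model and collects the basic estimates. Section \ref{sec3} constructs the methods, and Section \ref{sec4} proves the lower bounds. Section \ref{sec5} combines them and treats particular cases. Section \ref{sec6} concludes. The appendix contains a smoothing lemma.

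\section{Preliminaries}\label{sec2}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and we set $1/0=+\infty$.

\subsection{Methods and Measures of Oscillation}

\begin{definition}\label{defM}
A \emph{method} receives $S,z_0,L,R,\eps$ and makes queries $z_0,z_1,\dots$. Each query is a deterministic function of these data and of the germs of $F$ at the earlier queries. The run stops at the first query with $r(z_k)\le\eps$. The \emph{cost} is the supremum of the number of queries over all dimensions and all instances satisfying \eqref{H}.
\end{definition}

The germ of $F$ at a point is its restriction to arbitrarily small neighborhoods, so it determines all derivatives there. Our methods use only $\nabla F$ and one linear system with a matrix $aI+S$, $a>0$, per query. Solving \eqref{dyn} for $(\ddot x,\ddot y)$ requires a system of the same form.

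\begin{definition}
A query $z_k$, $k\ge1$, is a \emph{rebound} if $r(z_k)>\min_{i<k}r(z_i)$. A method has \emph{at most $m$ rebounds} if this happens at most $m$ times on every instance. It has \emph{overshoot at most $M$} if, on every instance,
\[
r(z_k)\le M\min_{i<k}r(z_i)\qquad\text{for all queries with }k\ge1.
\]
\end{definition}

Both $M=1$ and $m=0$ mean that the residual is nonincreasing.

\begin{definition}
A method for \eqref{SP} is \emph{symmetric} if replacing $(f,g,K,x_0,y_0)$ by $(g,f,-K^*,y_0,x_0)$ replaces each query $(x_k,y_k)$ by $(y_k,x_k)$.
\end{definition}

\begin{proposition}\label{transfer}
A symmetric method for \eqref{SP} yields a method for \eqref{GS} with the same $D$ and no larger cost, overshoot or number of rebounds. An arbitrary method for \eqref{SP} yields such a method for the instances of \eqref{GS} with $S=0$.
\end{proposition}

\begin{proof}
Given $(F,S,z_0)$, take $f=g=F$, $K=-S$ and $x_0=y_0=z_0$. This instance is unchanged by exchanging the players, so a symmetric method has $x_k=y_k$ for every $k$. The residual at $(z,z)$ is $\sqrt2\,r(z)$, and $(z^*,z^*)$ is a saddle point. Run the method with $\sqrt2R$ and $\sqrt2\eps$. For the second statement, take $f=F$, $g=0$ and $K=0$.
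\end{proof}

By scaling, the optimal costs depend on $L,R,\eps$ only through $D$. Until the end of Section \ref{sec3} we take $L=R=1$ and $\eps=1/D$. We write $\mathbb B$ for the closed unit ball centered at $z^*$. The gradient is then cocoercive:
\begin{equation}\label{coco}
\ip{\nabla F(z)-\nabla F(u)}{z-u}\ge\|\nabla F(z)-\nabla F(u)\|^2.
\end{equation}

\subsection{The Forward-Backward Step}

For a regularized operator $Bz=Az+\mu z-b$ with $\mu\ge0$, the forward-backward step is
\begin{equation}\label{FB}
z^+=z+s,\qquad s=-\bigl((1+\mu)I+S\bigr)^{-1}Bz.
\end{equation}
We call it a \emph{plain step} when $B=A$.

\begin{lemma}\label{lemFB}
The following statements use no property of $\nabla F$ other than \eqref{coco}.
\begin{itemize}
\item[(i)] $\|Bz^+\|\le\|s\|\le\|Bz\|/(1+\mu)$ and $\|s+Bz\|^2\le\|Bz\|^2-\|Bz^+\|^2$.
\item[(ii)] If $b=\mu\bar z$ and $z,\bar z\in\mathbb B$, then $z^+\in\mathbb B$.
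\item[(iii)] Let $z^1,\dots,z^n$ be generated by plain steps from $z^0\in\mathbb B$, and let $\bar z$ be their mean. The residuals are nonincreasing, $r(z^n)^2\le2/n$, and
\[
\ip{Au}{u-\bar z}\ge-2/n\qquad\text{for all }u\in\mathbb B.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $Bz^+=\nabla F(z^+)-\nabla F(z)-s$, so \eqref{coco} gives $\|Bz^+\|\le\|s\|$. The remaining claims follow from
\[
\|Bz\|^2=(1+\mu)^2\|s\|^2+\|Ss\|^2,\qquad \|s+Bz\|^2=\mu^2\|s\|^2+\|Ss\|^2.
\]

(ii) Put $a=\nabla F(z)-\nabla F(z^*)$. Then
\[
\bigl((1+\mu)I+S\bigr)(z^+-z^*)=(z-z^*-a)+\mu(\bar z-z^*).
\]
The first term on the right has squared norm at most $\|z-z^*\|^2-\|a\|^2$. This proves the claim.

(iii) For $\mu=0$ we have $s=-a-S(z^+-z^*)$, and the last identity gives
\[
\|z-z^*\|^2-\|z^+-z^*\|^2\ge\|a\|^2+\|S(z^+-z^*)\|^2\ge\tfrac12\|s\|^2.
\]
Summing and using (i) yields $r(z^n)^2\le2/n$. Next put $a_u=\nabla F(u)-\nabla F(z)$. Skew-symmetry gives
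\begin{align*}
\ip{Au}{z^+-u}&=\ip{a_u-s}{z^+-u}\\
&\le-\|a_u\|^2+\|a_u\|\|s\|+\tfrac12\bigl(\|z-u\|^2-\|z^+-u\|^2-\|s\|^2\bigr)\\
&\le\tfrac12\bigl(\|z-u\|^2-\|z^+-u\|^2\bigr).
\end{align*}
Average over the $n$ steps and use $\|z^0-u\|\le2$.
\end{proof}

The last inequality of the lemma is the usual weak-solution property of ergodic averages; compare \cite{MS}.

\subsection{The Regularized Gap Function}

Let $Q(z,u)=F(z)-F(u)+\ip{Su}{z}$. For \eqref{SP} and $u=(x',y')$, this is $\mathcal L(x,y')-\mathcal L(x',y)$. It satisfies $Q(u,z)=-Q(z,u)$.

\begin{definition}
For $\mu>0$ and $z,p\in\R^d$, set
\[
\Gamma_\mu(z,p)=\sup_u\Bigl\{Q(z,u)+\ip{p}{z-u}-\frac\mu2\|z-u\|^2\Bigr\}.
\]
\end{definition}

For $Bz=Az+\mu z-b$, let $\phi(z)=\frac\mu2\|z\|^2-\ip bz$ and $Q_B(z,u)=Q(z,u)+\phi(z)-\phi(u)$. If $\mu>0$, then
\[
\sup_uQ_B(z,u)=\Gamma_\mu(z,\mu z-b).
\]
We call this number the \emph{gap of $B$ at $z$}. The operator $B$ has a unique zero $u_B$, and $Q_B(z,u_B)$ is the Bregman distance of $F+\phi$ between $z$ and $u_B$. Hence
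\begin{equation}\label{breg}
Q_B(z,u_B)\ge\tfrac12\|\nabla F(z)-\nabla F(u_B)\|^2+\tfrac\mu2\|z-u_B\|^2.
\end{equation}

\begin{lemma}\label{lemG}
The function $\Gamma_\mu(z,p)$ is nonincreasing in $\mu$, and
\[
\Gamma_\mu(z,p)\le\frac{\|Az+p\|^2}{2\mu},\qquad \Gamma_{\mu/2}(z,p)\le2\Gamma_\mu(z,p).
\]
If $\mu'\ge\mu/2$, then $\Gamma_{\mu'}(z,p')\le4\Gamma_\mu(z,p)+\|p'-p\|^2/\mu'$.
\end{lemma}

\begin{proof}
The first bound follows from $Q(z,u)\le\ip{Az}{z-u}$. The function $u\mapsto Q(z,u)+\ip p{z-u}$ is concave and vanishes at $z$. Testing $\Gamma_\mu$ with $(z+u)/2$ therefore gives the second bound. Young's inequality gives $\Gamma_{\mu'}(z,p')\le\Gamma_{\mu'/2}(z,p)+\|p'-p\|^2/\mu'$, and the last claim follows.
\end{proof}

For $0<\mu\le1$, an \emph{inertial block} for $B$ starts from $v^0=z^0$ and performs $\ell=\lceil4/\tau\rceil$ of the following steps, with $\tau=\sqrt\mu/4$:
\begin{equation}\label{block}
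\begin{gathered}
\hat z^k=(1-\tau)z^k+\tau v^k,\\
\nabla F(\hat z^k)+(S+\mu I)v^{k+1}-b+\tau(v^{k+1}-v^k)=0,\\
z^{k+1}=(1-\tau)z^k+\tau v^{k+1}.
\end{gathered}
\end{equation}
Its queries are the points $\hat z^k$, and there are at most $17/\sqrt\mu$ of them. Its output is $z^\ell$. This is an accelerated scheme of the type studied by Chen et al.\ \cite{CLO}, with the skew part treated implicitly. Besides the usual gap estimate, we need a residual bound at every query.

\begin{lemma}\label{lemB}
Let the gap of $B$ at $z^0$ be at most $\Delta$. Then its gap at $z^\ell$ is at most $\Delta/16$. All points $z^k$ and $\hat z^k$ lie within $8\sqrt{\Delta/\mu}$ of $u_B$, and
\[
\|B\hat z^k\|\le\|Bz^0\|+14\sqrt\Delta,\qquad \|Bz^\ell\|\le\tfrac1{16}\|Bz^0\|+11\sqrt\Delta.
\]
\end{lemma}

\begin{proof}
Drop the index $k$. For every $u$, smoothness, convexity and skew-symmetry give
\begin{align*}
F(z^+)&\le(1-\tau)F(z)+\tau\bigl[F(u)+\ip{\nabla F(\hat z)}{v^+-u}\bigr]+\tfrac{\tau^2}2\|v^+-v\|^2,\\
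\phi(z^+)&\le(1-\tau)\phi(z)+\tau\bigl[\phi(u)+\ip{\nabla\phi(v^+)}{v^+-u}-\tfrac\mu2\|v^+-u\|^2\bigr],\\
\ip{Su}{z^+}&=(1-\tau)\ip{Su}{z}+\tau\ip{Sv^+}{v^+-u}.
\end{align*}
Adding these relations and using \eqref{block}, we obtain
\begin{equation}\label{one}
Q_B(z^+,u)+\tfrac{\tau^2+\tau\mu}2\|v^+-u\|^2\le(1-\tau)Q_B(z,u)+\tfrac{\tau^2}2\|v-u\|^2.
\end{equation}
Define the energy $\mathcal E_k(u)=Q_B(z^k,u)+\frac{\tau^2+\tau\mu}2\|v^k-u\|^2$. Since $\tau\le(1-\tau)(\tau+\mu)$, we have $\mathcal E_{k+1}\le(1-\tau)\mathcal E_k$. Since $\tau^2+\tau\mu\le\mu/2$, Lemma \ref{lemG} gives $\mathcal E_0(u)\le2\Delta$ for all $u$. The gap estimate follows from $(1-\tau)^\ell\le1/32$.

Now take $u=u_B$. By \eqref{breg}, each of
\[
\|\nabla F(z^k)-\nabla F(u)\|,\qquad\sqrt\mu\,\|z^k-u\|,\qquad\tau\|v^k-u\|
\]
is at most $2\sqrt\Delta$. This proves the distance bound. It also gives $\|\hat z^k-z^k\|\le3\sqrt\Delta$, so that $\|\nabla F(\hat z^k)-\nabla F(u)\|\le5\sqrt\Delta$.

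Put $\Sigma=S+\mu I$. The second line of \eqref{block} gives $\|\Sigma(v^k-u)\|\le9\sqrt\Delta$ for $k\ge1$, while $\|\Sigma(v^0-u)\|\le\|Bz^0\|+2\sqrt\Delta$. The points $z^k$ and $\hat z^k$ are convex combinations of the $v^i$, and $v^0$ has weight $(1-\tau)^\ell$ in $z^\ell$. Both residual bounds now follow from $Bz=\nabla F(z)-\nabla F(u)+\Sigma(z-u)$.
\end{proof}

The derivation of \eqref{one} is valid for all $\tau\in(0,1]$ and $\mu\ge0$. For $\tau=1$ and $v=z$, the step is \eqref{FB}, so
\begin{equation}\label{FBgap}
Q_B(z^+,u)\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2.
\end{equation}
Taking $u=z$ shows that the gap of $B$ at $z$ is at least $\|s\|^2/2$.

The next lemma turns a small gap into a small residual. It adapts the accumulative regularization of \cite{AZ,LOZ}.

\begin{lemma}\label{lemP}
Let $0<\mu\le1$ and $\Gamma_\mu(z,p)\le\Delta$. There is a procedure with at most $36/\sqrt\mu$ queries whose last query has residual at most $\|p\|+C\sqrt{\mu\Delta}$. Each of its queries $w$ satisfies
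\[
\|w-z\|\le C\sqrt{\Delta/\mu},\qquad r(w)\le\|Az+p\|+\|p\|+C\sqrt\Delta.
\]
\end{lemma}

\begin{proof}
Set $w_0=z$, $p_0=p$ and $\mu_j=4^j\mu$, and let $J$ be the first index with $\mu_J>1$. For $j<J$, run one block from $w_j$ for $B_j=A+p_j+\mu_j(\,\cdot-w_j)$. Call its output $w_{j+1}$, and put $p_{j+1}=p_j+\mu_j(w_{j+1}-w_j)$.

By Lemmas \ref{lemG} and \ref{lemB}, the gap of $B_j$ is at most $16^{-j}\Delta$ at $w_j$ and at most $16^{-j-1}\Delta$ at $w_{j+1}$. Block $j$ stays within $16\cdot8^{-j}\sqrt{\Delta/\mu}$ of $w_j$. Consequently $\|p_j-p\|\le C\sqrt{\mu\Delta}$. The numbers $e_j=\|Aw_j+p_j\|$ satisfy $e_{j+1}\le e_j/16+11\sqrt\Delta$, so $e_j\le e_0+12\sqrt\Delta$. This proves both displayed bounds for the queries in the blocks.

Finally, query $w_J$, take one step \eqref{FB} for $B_{J-1}$, and query its end point $w_J+s$. By \eqref{FBgap}, $\|s\|^2\le2\cdot16^{-J}\Delta\le2\mu^2\Delta$. Lemma \ref{lemFB}(i) gives $r(w_J+s)\le\|p_J\|+2\|s\|$. The number of queries is at most $34/\sqrt\mu+2$.
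\end{proof}

\section{Convergence Analysis}\label{sec3}

The methods in this section use only $\nabla F$, $S$, linear operations and inner products. Exchanging the players is an isometry that intertwines these operations, so all the methods are symmetric.

The first two methods work in \emph{stages}. A stage starts at the best query so far, whose residual we denote by $\rho$. It ends at the first query with residual at most $\rho/2$. Thus $\rho>\eps$ in every stage, and $\rho$ at least halves between stages.

\subsection{Case $1\le M\le\sqrt2$}

Here we switch a Tikhonov term on and off according to the current residual. The term is centered at an ergodic average. This makes its interaction with the residual bounded below at second order in the regularization parameter.

\begin{theorem}\label{thm1}
For $1\le M\le\sqrt2$, there is a method for \eqref{GS} with overshoot at most $M$ and cost at most
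\[
C\min\Bigl\{D^2,\frac D{\sqrt{M^2-1}}\Bigr\}.
\]
The same holds if $\nabla F$ is replaced by any map satisfying \eqref{coco}.
\end{theorem}

\begin{proof}
Plain steps give the bound $CD^2$, by Lemma \ref{lemFB}. For the other bound, put $\omega=M^2-1\in(0,1]$. Begin with one plain step, so that $\rho\le\sqrt2$ in all stages. In a stage, set
\[
n=\Bigl\lceil\frac{12}{\rho\sqrt\omega}\Bigr\rceil,\qquad\lambda=\frac1n.
\]
First take $n$ plain steps, and let $\bar z$ be their mean. Then continue from the last iterate with the following rule:
\begin{quote}
If $\|Az+\lambda(z-\bar z)\|^2\le r(z)^2+32\lambda^2$, take the step \eqref{FB} for $A+\lambda(\,\cdot-\bar z)$. Otherwise take a plain step.
\end{quote}
We call steps of the first kind \emph{anchored}. All iterates and averages stay in $\mathbb B$, by Lemma \ref{lemFB}(ii).

\emph{Overshoot.} Define
\[
\sigma(z)=\ip{Az}{z-\bar z},\qquad V(z)=\min\bigl\{\|Az+\lambda(z-\bar z)\|^2,\ r(z)^2+32\lambda^2\bigr\}.
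\]
Lemma \ref{lemFB}(iii) gives $\sigma\ge-2\lambda$ on $\mathbb B$. Therefore
\begin{equation}\label{V}
r^2-4\lambda^2\le V\le r^2+32\lambda^2.
\end{equation}
The rule chooses the operator $B$ that belongs to the smaller entry in $V$. By Lemma \ref{lemFB}(i), each of its steps satisfies
\begin{equation}\label{Vdec}
\|s\|^2\le V(z),\qquad\|s+Bz\|^2\le V(z)-V(z^+).
\end{equation}
In particular, $V$ is nonincreasing. The initial plain steps do not increase $r$. Hence any two queries $i<k$ of the stage satisfy
\[
r(z_k)^2\le r(z_i)^2+36\lambda^2\le r(z_i)^2+\omega\rho^2/4\le M^2r(z_i)^2.
\]
Queries from earlier stages have residual at least $\rho$, so the overshoot is at most $M$.

\emph{Anchored steps.} Since $\lambda\le\rho/12$, the rule starts with $V\le\frac{11}9\rho^2$. While the stage continues, \eqref{V} gives $V>\frac29\rho^2$. An anchored step multiplies $V$ by at most $(1+\lambda)^{-2}$, and $(1+\lambda)^{4n}\ge16$. So there are at most $2n$ anchored steps.

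\emph{All steps.} If the stage survives its first $n$ steps, then $\rho^2/4<2\lambda$, and thus $V\le16\lambda$. Whenever the rule chooses a plain step, we have $2\lambda\sigma+4\lambda^2>32\lambda^2$, that is, $\sigma>14\lambda$. Suppose the rule makes $tn$ steps. Summing over their starting points gives
\[
\sum\sigma\ge14\lambda\,tn-16\lambda\cdot2n=14t-32.
\]
For either kind of step, $\ip{Bz}{z-\bar z}\ge\sigma(z)$ and $\|z-\bar z\|\le2$. Hence
\[
\|z^+-\bar z\|^2-\|z-\bar z\|^2\le-2\sigma(z)+4\|s+Bz\|+\|s\|^2.
\]
By \eqref{Vdec} and the Cauchy-Schwarz inequality, $\sum\|s+Bz\|\le4\sqrt t$ and $\sum\|s\|^2\le16t$. It follows that
\[
-4\le-2(14t-32)+16\sqrt t+16t,
\]
which forces $t<10$. A stage thus costs at most $11n\le C/(\rho\sqrt\omega)$ queries. Summing over the stages gives $CD/\sqrt\omega$.
\end{proof}

\subsection{Case $M\ge\sqrt2$}

Now we follow a Tikhonov path with inertial blocks. The allowed overshoot determines how fast the regularization can be decreased.

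\begin{theorem}\label{thm2}
For $M\ge\sqrt2$, there is a method for \eqref{GS} with overshoot at most $M$ and cost at most $C(D/M+\sqrt D)$.
\end{theorem}

\begin{proof}
We use a small absolute constant $c_*$ and a large one $M_0$. The constants $C$ in the distance and residual estimates below do not depend on them. For $M\le M_0$, apply Theorem \ref{thm1} with overshoot $\sqrt2$. For $M>M_0$, first take a bounded number of plain steps to reach residual $c_*^2$ inside $\mathbb B$.

Consider a stage starting at $\bar z$ with $\|\bar z-z^*\|\le2$. Put
\[
\kappa=c_*\min\{M\sqrt\rho,(\eps/\rho)^{1/4}\},\qquad\mu_i=(1-\kappa)^i,\qquad\Delta=\rho^2+128\kappa^2\rho.
\]
Let $I$ be the first index with $\mu_I\le\rho/16$. As $\kappa\le1/2$, we have $\mu_I\ge\rho/32$. Starting from $\bar z$, run one block for each of
\[
B_i=A+\mu_i(\,\cdot-\bar z),\qquad i=0,\dots,I,
\]
each from the output of its predecessor. At the final output $z$, apply Lemma \ref{lemP} with $\mu=\mu_I$ and $p=\mu_I(z-\bar z)$.

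\emph{Gaps.} Let $u_i$ be the zero of $B_i$. Monotonicity of $A$ gives
\[
\mu_i\|u_i-\bar z\|\le\rho,\qquad\|u_i-z^*\|^2+\|u_i-\bar z\|^2\le\|\bar z-z^*\|^2.
\]
We claim that every block starts with gap at most $\Delta$. For $i=0$ this follows from Lemma \ref{lemG}. If it holds for block $i$, then the output $z$ has gap at most $\Delta/16$, and \eqref{breg} gives
\begin{equation}\label{pull}
\mu_i\|z-\bar z\|\le\rho+\sqrt{\mu_i\Delta/8}.
\end{equation}
For $i<I$, Lemma \ref{lemG} then bounds the gap of $B_{i+1}$ at $z$ by
\[
\frac\Delta4+\frac{\kappa^2\mu_i^2\|z-\bar z\|^2}{\mu_{i+1}}\le\frac\Delta4+64\kappa^2\rho+\frac\Delta8\le\Delta.
\]

\emph{Overshoot.} Let $e_i$ be the norm of $B_i$ at the start of block $i$. Then $e_0=\rho\le\sqrt\Delta$. Lemma \ref{lemB} and \eqref{pull} give $e_{i+1}\le e_i/16+C\sqrt\Delta$, so $e_i\le C\sqrt\Delta$. By Lemmas \ref{lemB} and \ref{lemP}, every query $w$ of the stage satisfies
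\[
r(w)\le C\sqrt\Delta\le C(1+c_*M)\rho\le M\rho/2,
\]
provided $c_*$ is small and $M_0$ is large. All queries preceding $w$ have residual above $\rho/2$. So the overshoot is at most $M$.

\emph{Termination and distance.} The vector $p$ satisfies $\|p\|\le2\mu_I+\sqrt{\mu_I\Delta}$. The last query in Lemma \ref{lemP} therefore has residual at most
\[
\rho/8+C\sqrt{\rho\Delta}\le\rho/8+C(\sqrt\rho+\kappa)\rho\le\rho/2.
\]
So the stage ends there or earlier. Every query $w$ of the stage also satisfies
\[
\|w-z^*\|\le\|\bar z-z^*\|+C\sqrt{\Delta/\mu_I}\le\|\bar z-z^*\|+C(\sqrt\rho+\kappa).
\]
The sum of $\sqrt\rho+\kappa$ over the stages is at most $Cc_*$. For small $c_*$, every stage thus starts within distance $2$ of $z^*$, as we assumed.

\emph{Cost.} A stage makes at most
\[
C\sum_{i\le I}\mu_i^{-1/2}\le\frac C{\kappa\sqrt\rho}\le\frac C{c_*}\Bigl(\frac1{M\rho}+\frac1{(\eps\rho)^{1/4}}\Bigr)
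\]
queries. Summing over the stages proves the theorem.
\end{proof}

\subsection{Case of a Bounded Number of Rebounds}

\begin{theorem}\label{thm3}
For $0\le m\le\sqrt D$, there is a method for \eqref{GS} with at most $m$ rebounds and cost at most $CD^2/(m+1)^2$.
\end{theorem}

\begin{proof}
For $m<36$, use plain steps. Otherwise put $\mu=(36/m)^2$, take $n\ge2/\mu$ plain steps, and let $\bar z$ be their mean. None of these queries is a rebound. Averaging \eqref{FBgap} and using convexity gives
\[
Q(\bar z,u)\le\frac{\|z_0-u\|^2}{2n}\le\frac{4+\|\bar z-u\|^2}n\qquad\text{for all }u.
\]
Thus $\Gamma_\mu(\bar z,0)\le4/n$. Lemma \ref{lemP} now reaches residual $C\sqrt{\mu/n}$ with at most $m$ further queries. It suffices to take $n$ of order $m^2+D^2/m^2\le2D^2/m^2$.
\end{proof}

\section{Lower Complexity Bounds}\label{sec4}

\subsection{Basic Constructions}

We construct $C^\infty$ instances for which $L$ and $R$ are absolute constants, so that $\eps\asymp1/D$. Every cost is at least one, so we may assume that $\eps$ is small.

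Fix a convex function $\psi\in C^\infty(\R)$ with $\psi=0$ on $(-\infty,\frac14]$, $\psi''>0$ on $(\frac14,1)$ and $\psi'=1$ on $[1,\infty)$. For $0<\delta\le1$ and $\xi\in\R^2$, let
\[
q(\xi)=\delta\sqrt{1+\|\xi\|^2}.
\]
Then $\|\nabla q\|\le\delta$ and $0\preceq\nabla^2q\preceq\delta I$.

Except in one scalar example, $z$ consists of $\xi$ and some auxiliary variables. The map $S$ acts on $\xi$ as $\theta\ge0$ times a quarter turn, and it vanishes on the other variables. At $z_0$ we have $\|\xi_0\|^2=3$, so $q=2\delta$, and the other variables are zero. The function $F$ depends on $\xi$ only through $\|\xi\|$. Hence
\begin{equation}\label{pyth}
r(z)^2=\theta^2\|\xi\|^2+\|\nabla F(z)\|^2.
\end{equation}
To reduce the residual, a method must decrease $q$. We show that a fast decrease can be made into a rebound without changing any earlier answer.

\subsection{Bounded Overshoot}

\begin{theorem}\label{thm4}
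Let a method for \eqref{GS} have overshoot at most $M$ and finite cost $N$.
\begin{itemize}
\item[(i)] If $M\le\sqrt2$, then $N\ge c\min\{D^2,D/\sqrt{M^2-1}\}$.
\item[(ii)] For every $M\ge1$, we have $N\ge cD/M$, even if only instances with $S=0$ are allowed.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\omega=M^2-1$, $\theta=\eps$ and $\delta=\max\{8\theta^2,\sqrt\omega\,\theta\}$. Write $z=(\xi,w)\in\R^2\times\R^{N+1}$, and run the method on
\[
F_0(z)=q(\xi)+\tfrac\delta2\|\xi\|^2.
\]
For a query $z_k$ with $k\ge1$, let $h=\min_{i<k}q(\xi_i)$ and $t=h-q(\xi_k)$. We claim that $t\le42\delta^2$.

We may assume $t\ge\delta^2$. Choose a unit vector $e$ orthogonal to $w_0,\dots,w_k$, and set
\[
F_1(z)=F_0(z)+t\,\psi\Bigl(\frac{h-q(\xi)+\sqrt t\,\ip ew}{t}\Bigr).
\]
The function $(a,b)\mapsto a+t\psi((b-a)/t)$ is convex and nondecreasing in both arguments. So $F_1-\frac\delta2\|\xi\|^2$ is convex. Moreover,
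\[
\|\nabla^2F_1\|\le2\delta+\|\psi''\|_\infty(\delta^2+t)/t\le C.
\]
Since $h\le2\delta$ and $\sqrt t\ge\delta$, the point $(0,-e)$ is a zero of $\nabla F_1+S$. It lies at distance $2$ from $z_0$, so $F_1$ is admissible.

The functions $F_0$ and $F_1$ agree near $z_0,\dots,z_{k-1}$. The method therefore also queries $z_k$ on $F_1$, where the squared residual is at least $\theta^2\|\xi_k\|^2+t$. Choose $i<k$ with $q(\xi_i)=h$. Then
\[
\|\xi_i\|^2\le3,\qquad\|\nabla F_0(z_i)\|\le3\delta,\qquad\|\xi_i\|^2-\|\xi_k\|^2\le4t/\delta.
\]
The overshoot bound on $F_1$ gives $\theta^2\|\xi_k\|^2+t\le(1+\omega)(\theta^2\|\xi_i\|^2+9\delta^2)$. Therefore
\[
t\le4\theta^2t/\delta+3\omega\theta^2+18\delta^2\le t/2+21\delta^2,
\]
which proves the claim.

By \eqref{pyth}, the run on $F_0$ can stop only when $\|\xi\|\le1$, that is, when $q\le\sqrt2\,\delta$. Hence $N\ge(2-\sqrt2)/(42\delta)$.

(ii) Put $l=5M\eps$. If $l>1$ there is nothing to prove. Otherwise work on $\R$ with $S=0$, $z_0=0$ and
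\[
F_a(z)=2\eps z+l^2\psi\bigl((a-z)/l\bigr),\qquad-1\le a\le0.
\]
These convex functions have uniformly bounded second derivatives and a minimizer in $[-2,0]$. Their residual is $2\eps$ for $z\ge a$, and it is at least $3M\eps$ for $z\le a-l$.

Run the method on $F_{-1}$. As long as $a=\min_{i<k}z_i\ge-1$, the answers before query $k$ are also those of $F_a$. The overshoot bound then forces $z_k>a-l$. The run cannot stop before passing $-1$, so $N\ge1/l$.
\end{proof}

\subsection{Bounded Number of Rebounds}

Here the adversary must keep playing after each rebound. It uses two kinds of modification. A \emph{wall} answers a large decrease of $q$; it is an affine piece in a new direction, as in the classical resisting oracles \cite{GN}. A \emph{ripple} answers a small decrease, which a wall cannot do cheaply enough. We use the smoothed maximum $\smax_\eta$ of Lemma \ref{lemS}.

\begin{lemma}\label{lemR}
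There are absolute constants $L_0,C_3,c_3$ with the following property. Let $n=m+1$ and $r_0^2=3\theta^2+\frac34\delta^2$, and assume
\begin{equation}\label{par}
C_3n^2r_0^2\le\delta\le1,\qquad\eps^2<\theta^2+\delta^2/32.
\end{equation}
For $L=L_0$ and $R=3$, every method with at most $m$ rebounds has cost at least $c_3/\delta$. If $\theta=0$, only instances with $S=0$ are needed.
\end{lemma}

\begin{proof}
Suppose the cost $N$ is less than $c_3/\delta$. Write $z=(\xi,w,\zeta)$ with $w,\zeta\in\R^{2N+1}$. Put
\[
\nu=\nu_0/n,\qquad G=C_1\sqrt n\,r_0,\qquad\eta=G^2.
\]
The absolute constants $\nu_0\le1/16$, $C_1\ge2$ and $C_2\ge1$ are fixed in Step 2. The constants $C_3\ge C_1^2$ and $c_3$ are fixed in Step 4. Note that $\delta\le2r_0\le G$ and $\eta\le\delta$.

\emph{Step 1: the instances.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and equal to $1$ on $[\frac34,\infty)$. Define
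\[
\Psi(a,b)=\psi(a)+c_0\chi(a)\sin b.
\]
On $[\frac12,\frac34]$, the functions $\psi''$, $\psi'$ and $1-\psi'$ have positive lower bounds. We can therefore fix $c_0\in(0,1]$ so that $\Psi+b^2/2$ is convex and $0\le\partial_a\Psi\le1$. The Hessian of $\Psi$ is bounded.

An instance has at most $n$ ripples $(h_j,t_j,e_j)$ and at most $n$ walls $(a_j,e_j')$. The families $(e_j)$ and $(e'_j)$ are orthonormal, and
\[
h_j\le2\delta,\qquad C_2\delta^2<t_j<16\eta,\qquad a_j\le2\delta-4\eta.
\]
Its function is $F=\frac12\|\zeta\|^2+\smax_\eta(P_0,P_1,\dots)$, where
\[
P_0=q+\sum_j\nu t_j\Psi\Bigl(\frac{h_j-q}{t_j},\frac{\ip{e_j}\zeta}{\sqrt{\nu t_j}}\Bigr),\qquad P_j=a_j+G\ip{e'_j}w\quad(j\ge1).
\]
Let $\Theta(u)=u+\sum_j\nu t_j\psi((h_j-u)/t_j)$. Since $n\nu\le1/16$ and $\sum_j\nu t_j\le\eta$, we have
\begin{equation}\label{P0}
\tfrac12\le\Theta'\le1,\qquad\tfrac12\le\partial_qP_0\le1,\qquad|P_0-\Theta(q)|\le\eta,\qquad\|\nabla_\zeta P_0\|\le G.
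\end{equation}
Also $\Theta(u)\ge u$ and $\Theta(2\delta)=2\delta$.

The function $P_0+\frac12\|\zeta\|^2$ is convex in $(q,\zeta)$ and nondecreasing in $q$, hence convex in $z$. Moving $\frac12\|\zeta\|^2$ inside the smoothed maximum shows that $F$ is convex. For a direction $u$, ripple $j$ contributes at most
\[
C\bigl(\nu(\delta+\delta^2/t_j)\|u_\xi\|^2+\ip{e_j}{u_\zeta}^2\bigr)
\]
to $|\nabla^2P_0[u,u]|$. Thus $\|\nabla^2P_0\|\le C$. The Jacobian of $(P_0,P_1,\dots)$ has norm at most $2G$. Lemma \ref{lemS} now gives $\|\nabla^2F\|\le L_0$ for an absolute constant $L_0$.

To find a zero of $A$, take $\xi=0$ and $w=-(2\delta/G)\sum_je'_j$. Then $\|w\|\le2$. Every wall is at most $-4\eta$ there, while $P_0\ge-\eta$, so the walls can be deleted locally. Let $\zeta$ minimize $P_0+\frac12\|\zeta\|^2$ at $\xi=0$. By \eqref{P0}, $\|\zeta\|\le G\le1$. This point is a zero within distance $3$ of $z_0$. So every instance is admissible.

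Let $(\alpha_0,\alpha_1,\dots)$ be the gradient of $\smax_\eta$ at $(P_0,P_1,\dots)$. It is a probability vector, so
\begin{equation}\label{weight}
r\ge\|\nabla_wF\|\ge G(1-\alpha_0)/\sqrt n=C_1r_0(1-\alpha_0).
\end{equation}
In particular, $r\le r_0$ implies $\alpha_0\ge1/2$.

\emph{Step 2: the effect of a ripple.} Suppose we add a ripple $(h,t,e)$, and consider a point with $q=h-t$ and $\ip e\zeta=0$. Let $r$ and $\tilde r$ be the residuals there before and after. We claim that
\begin{equation}\label{gain}
\tilde r\le r_0\quad\Longrightarrow\quad\tilde r^2\ge r^2+c_0^2\nu t/8.
\end{equation}
The ripple changes $P_0$ by at most $\nu t$, and it changes $\nabla P_0$ by $-\nu\nabla q+c_0\sqrt{\nu t}\,e$. By Lemma \ref{lemS}, the vector $\alpha$ changes by at most $C\nu t/\eta\le C\nu$. We split $\nabla F$ into three orthogonal parts.
\begin{itemize}
\item The component along $e$ changes from $0$ to at least $c_0\sqrt{\nu t}/2$, by \eqref{weight}.
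\item The $\xi$-part has norm at most $\delta$ before and after, and it changes by at most $C\nu\delta$.
\item The remaining part changes by at most $C\nu t/G$, and its new norm is at most $r_0$.
\end{itemize}
Using \eqref{pyth}, $r_0/G\le1/C_1$ and $C_2\delta^2<t<16G^2$, we obtain
\[
\tilde r^2-r^2\ge\nu t\Bigl(\frac{c_0^2}4-\frac C{C_2}-\frac C{C_1}-C\nu_0\Bigr).
\]
Here $C$ does not depend on $C_1,C_2,\nu_0$. Fixing $C_1,C_2$ large and $\nu_0$ small proves \eqref{gain}.

\emph{Step 3: the adversary.} Start with no walls or ripples and with the level $h=2\delta$. The residual at $z_0$ is $r_0$. We maintain that every answered query satisfies
\begin{equation}\label{inv}
q\ge h\qquad\text{or}\qquad\max_{j\ge1}P_j\ge\Theta(h)+4\eta.
\end{equation}
For a new query, put $t=h-q(\xi)$. Each new unit vector below is chosen orthogonal to the previous ones and to the relevant components of all queries, including the current one.
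\begin{itemize}
\item[(a)] If $t\ge16\eta$, add a wall with $a=\Theta(h)-4\eta$, and replace $h$ by $h-16\eta$.
\item[(b)] If $C_2\delta^2<t<16\eta$, add a ripple $(h,t,e)$ if the query would be a rebound with it. Otherwise add nothing. Replace $h$ by $h-t$.
\item[(c)] In the remaining case, add nothing and replace $h$ by $\min\{h,q(\xi)\}$.
\end{itemize}
Then answer with the germ of the current function.

We check that no earlier germ changes. At an earlier query, a new wall has value $\Theta(h)-4\eta$. By \eqref{inv} and \eqref{P0}, some old piece is at least $\Theta(h)-\eta$ there, so the wall can be deleted locally. A new ripple vanishes near every point with $q\ge h$, and it leaves $\Theta(h)$ unchanged. At an earlier query with $q<h$, we have $P_0\le\Theta(h)+\eta$ both before and after the change. By \eqref{inv}, $P_0$ can be deleted locally there.

Since $\Theta$ is increasing, \eqref{inv} persists for the earlier queries when $h$ decreases. In cases (b) and (c), the new query satisfies the first alternative. In case (a), it satisfies the second, because $\Theta(h-16\eta)+4\eta\le\Theta(h)-4\eta=a$.

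In case (a) we also have $P_0\le\Theta(h)-7\eta=a-3\eta$ at the new query. So $\alpha_0=0$, and \eqref{weight} gives $r>r_0$. Thus every modification produces a rebound. An $n$-th modification would give $m+1$ rebounds on an admissible instance. Hence there are at most $m$ modifications.

\emph{Step 4: the total decrease of $h$.} Queries with a modification decrease $h$ by at most $16m\eta$ in total. Queries of type (c) decrease it by at most $C_2\delta^2N$.

Consider a query of type (b) at which no ripple is added. Then $\tilde r$ is at most the best earlier residual. By \eqref{gain}, the query lowers the square of the best residual by at least $c_0^2\nu t/8$. The sum of these values of $t$ is therefore at most $8r_0^2/(c_0^2\nu)$.

Altogether, $h$ decreases by at most $Cn^2r_0^2+C_2\delta^2N$. We fix $C_3$ large and $c_3$ small so that this is at most $\delta/2$. Then $h\ge3\delta/2$ throughout the run.

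A query that is not a rebound has $q\ge3\delta/2$ and $\alpha_0\ge1/2$. It thus has $\|\xi\|\ge1$ and
\[
\|\nabla_\xi F\|=\alpha_0\,\partial_qP_0\,\|\nabla q\|\ge\delta/\sqrt{32}.
\]
By \eqref{pyth} and \eqref{par}, its residual exceeds $\eps$. A rebound has a larger residual than some earlier query. So the method does not stop within $N$ queries on the final instance, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm5}
There is an absolute constant $c>0$ such that the following holds whenever $m+1\le c\sqrt D$. Every method for \eqref{GS} with at most $m$ rebounds has cost at least $cD^2/(m+1)^2$. If only instances with $S=0$ are allowed, its cost is at least $cD$.
\end{theorem}

\begin{proof}
Let $n=m+1$, so that $n^2\eps$ is as small as we wish. For the first claim, take $\theta=2\eps$ and $\delta=13C_3n^2\eps^2\le\eps$. Then $r_0^2\le13\eps^2$. For the second, take $\theta=0$ and $\delta=6\eps$. In both cases \eqref{par} holds, and Lemma \ref{lemR} applies.
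\end{proof}

A method of cost $N$ has at most $N-1$ rebounds. So the second claim also recovers the classical bound $N\ge c\sqrt D$ for unrestricted methods \cite{Nem}, in the model of Definition \ref{defM}.

\section{Optimal Complexity and Particular Cases}\label{sec5}

\begin{theorem}\label{main}
Assume \eqref{H} and $D=LR/\eps\ge1$. Consider either all deterministic methods for \eqref{GS}, or all symmetric deterministic methods for \eqref{SP}. There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] \textbf{(Overshoot)} For every $M\ge1$, the least cost with overshoot at most $M$ is
\[
\asymp\sqrt D+\min\Bigl\{D^2,\frac D{\sqrt{M^2-1}}\Bigr\}.
\]
\item[(ii)] \textbf{(Rebounds)} The least cost with at most $m$ rebounds is
\[
\asymp\begin{cases}D^2/(m+1)^2,&m+1\le c\sqrt D,\\ \sqrt D,&m\ge C\sqrt D.\end{cases}
\]
\end{itemize}
Among all deterministic methods for \eqref{SP}, symmetric or not, (i) holds for $M\ge\sqrt2$, and every method with at most $c\sqrt D-1$ rebounds has cost at least $cD$.
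\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}. For $m\ge C\sqrt D$, use Theorem \ref{thm2} with $M=\sqrt{2D}$; the whole run then has at most $m$ queries. The lower bounds for \eqref{GS} are Theorems \ref{thm4} and \ref{thm5}, together with the bound $c\sqrt D$. Proposition \ref{transfer} transfers them to \eqref{SP}. The bounds proved with $S=0$ transfer without symmetry.
\end{proof}

Part (i) contains the following particular cases.
\begin{center}
\begin{tabular}{c|ccccc}
$M$&$1$&$1+D^{-a}$, $0<a\le2$&$2$&$D^{a}$, $0<a\le\frac12$&unrestricted\\ \hline
optimal cost\rule{0pt}{13pt}&$D^2$&$D^{1+a/2}$&$D$&$D^{1-a}$&$\sqrt D$
\end{tabular}
\end{center}
When $S=0$, gradient descent has a nonincreasing residual and cost $\mathcal O(D)$. In the classes of Theorem \ref{main}, the coupling therefore squares the cost of monotonicity, although it does not change the unrestricted order.

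\begin{remark}[Hessian-driven damping]
Consider a deterministic time-stepping scheme for \eqref{dyn} that starts from rest and treats the two equations alike. It is a symmetric method whose queries are the points where derivatives of $f$ and $g$ are evaluated. The lower bounds apply to it for every choice of damping, time scaling, extrapolation, regularization and step sizes. If its residual at these points never increases on any instance, then it needs $\Omega(D^2)$ evaluations in the worst case, whatever the convergence rate in $t$.
\end{remark}

The same arguments cover black-box fixed-point problems. Let $T:\R^d\to\R^d$ be firmly nonexpansive, with a fixed point within distance $R$ of $z_0$. A query now returns only $Tz$, and the residual is $\|z-Tz\|$.

\begin{corollary}
Let $D=R/\eps\ge1$. In the worst case over all dimensions, the least cost of a deterministic method with overshoot at most $M$ for firmly nonexpansive maps is
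\[
\asymp D+\min\Bigl\{D^2,\frac D{\sqrt{M^2-1}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The map $I-T$ satisfies \eqref{coco}. Theorem \ref{thm1}, with $S=0$ and overshoot $\min\{M,\sqrt2\}$, gives the upper bound.

In the proof of Theorem \ref{thm4}(i), each operator is the sum of a smooth convex gradient and the linear map $\delta I+S$ on the $\xi$-plane. This linear map is $\frac12$-cocoercive, because $\delta^2+\theta^2\le2\delta$. The sum $A$ is therefore $(1/C)$-cocoercive, and $T=I-A/C$ is firmly nonexpansive. This gives the lower bound for $M\le\sqrt2$.

For larger $M$, we use the theorem of Park and Ryu \cite{PR}: in sufficiently high dimension, every deterministic method needs $\Omega(R/\eps)$ evaluations to reach residual $\eps$ on some nonexpansive map $U$ with a fixed point within distance $R$. Take $T=(I+U)/2$.
\end{proof}

The Chambolle-Pock step \cite{CP}, with its standard step sizes, is firmly nonexpansive in a suitable metric \cite{HY}. The upper bound thus applies to its fixed-point residual in that metric. This covers nonsmooth $f$ and $g$ and requires no linear solves with $S$.

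\section{Conclusion}\label{sec6}

For deterministic methods on gradient-plus-skew equations, and for symmetric deterministic methods on bilinear saddle point problems, we found the worst-case cost of controlling the KKT residual.
\begin{itemize}
\item[(i)] A nonincreasing residual costs order $D^2$ calls, and forward-backward steps are optimal under this restriction.
\item[(ii)] A switched Tikhonov term makes optimal use of a small overshoot. Inertial tracking of the Tikhonov path makes optimal use of a large one.
\item[(iii)] The optimal order $\sqrt D$ requires both an overshoot and a number of rebounds of order $\sqrt D$.
\end{itemize}
It remains open whether a method that treats the two players differently can solve \eqref{SP} with a nonincreasing residual in $o(D^2)$ calls.

\appendix
\section{An Auxiliary Result}

Fix an even function $\varsigma\in C_c^\infty(-1,1)$ with $\int\varsigma^2=1$. Let $U_0,U_1,\dots$ be independent with density $\varrho=\varsigma^2$, and define
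\[
\smax_\eta(a_0,\dots,a_l)=\mathbb E\max_{0\le j\le l}(a_j+\eta U_j).
\]
Smoothing by a product kernel is a known tool; see, for example, \cite[Appendix D.3]{Log}. We include the short proof of what we need.

\begin{lemma}\label{lemS}
The function $\smax_\eta$ is convex and $C^\infty$, and its gradient is a probability vector. It commutes with adding a constant to all entries, and $\smax_\eta(a_0)=a_0$. An entry more than $2\eta$ below the largest can be deleted without changing the germ. Finally, $\|\nabla^2\smax_\eta\|\le C/\eta$, where $C$ does not depend on $l$.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. Let $j^*$ be the almost surely unique maximizing index. The first derivative in a direction $u$ is $\mathbb E\,u_{j^*}$. Moving the second derivative onto the density gives
\[
\nabla^2\smax_\eta[u,u]=-\frac1\eta\,\mathbb E\Bigl[u_{j^*}\sum_ju_j\frac{\varrho'(U_j)}{\varrho(U_j)}\Bigr].
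\]
The ratios are independent and centered, with variance $4\int(\varsigma')^2$. Apply the Cauchy-Schwarz inequality and $|u_{j^*}|\le\|u\|$.
\end{proof}

\end{document}
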